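# CONDENSATION at all times — sample propagation with finitely many persistent hypotheses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Isard and Blake proved that, at any fixed time, each sample generated by the CONDENSATION algorithm has asymptotically the correct distribution. They left open whether the convergence is uniform in time. We answer this for a class of models in which the filter need not forget its initial condition. The dynamics have finitely many closed classes, possibly periodic and each uniformly mixing, and a transient part which is left exponentially fast. Likelihood ratios are bounded, and the observations are generated by the model. Every finite hidden Markov model with positive emission probabilities is included.

For almost every observation record we find the limiting law of a sample as the sample size $N$ grows, uniformly over all times $t$. It is correct for $t=o(N)$. For $t\gg N$ it is the correct law with the probability of each hypothesis divided by an explicit variance constant, and then renormalised. Convergence to the correct law is uniform in time if and only if the hypotheses left undecided by the observations have equal constants. A modified algorithm, needing no knowledge of the classes, converges uniformly in time for all these models.

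## 1 Propagating samples over long times

The purpose of this paper is to determine what a CONDENSATION sample represents after the algorithm has run for an arbitrarily long time. The weak propagation theorem of Isard and Blake (1998, Theorem 5) says that, for fixed $t$, the law of each of the $N$ samples tends to the predictive distribution as $N\to\infty$. Its authors remark that later times might demand more samples, in a way that depends on the dynamics. The question is most pressing where the algorithm is most attractive, namely when several hypotheses persist and the observations cannot decide between them.

### 1.1 Convergence uniformly in time

Del Moral and Guionnet (2001) obtained time-uniform error bounds from a strong mixing assumption; see also Del Moral (2004). Later work has weakened that assumption considerably. Van Handel (2009) proved time-averaged convergence for ergodic signals under a tightness condition. Whiteley (2013) and Douc et al. (2014) bounded the asymptotic variance on non-compact spaces. Caffarel et al. (2024) obtained uniform polynomial rates under Lyapunov conditions, and the rate $N^{-1/2}$ has recently been reached in that setting (arXiv:2612.36283).

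All these results concern filters which forget their initial condition. An unknown static parameter destroys that property. Papavasiliou (2005) treated this case with a different algorithm, assuming that the parameter is identifiable.

### 1.2 Persistent hypotheses and genetic drift

King and Forsyth (2000) observed that repeated resampling eventually eliminates all but one of several equally good hypotheses. The sample set then cannot be accurate at all times. This does not settle the question of Isard and Blake, which concerns the *law* of a sample. That law may remain correct if the surviving hypothesis is chosen with the right probabilities.

In population genetics, types with equal mean fertility do not survive with the neutral probabilities if their offspring variances differ. This effect, and the diffusion describing it, are due to Gillespie (1974); see also Taylor (2009). We show that his diffusion governs CONDENSATION on the time-scale $t\sim N$, and identify the variances in terms of the filtering model. For a single mixing class, that time-scale was studied by Bérard et al. (2014) in connection with likelihood estimates.

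### 1.3 Propagation without forgetting

Under the assumptions of section 2, theorem 1 gives the law of a sample at all times simultaneously. Corollary 2 deduces necessary and sufficient conditions for uniform convergence, both of that law and of the whole sample set. The two conditions differ, so the weak propagation theorem can hold uniformly in time even though the sample set collapses. Theorem 3 gives a modified algorithm which converges uniformly in both senses, with no further condition.

To our knowledge, this is the first characterisation of time-uniform convergence of the algorithm that includes filters which do not forget. Proofs are given in the appendices.

## 2 Discrete-time model

Write $\nu f=\int f\,d\nu$ and $\|\nu\|=\sup_{|f|\le1}|\nu f|$.

### 2.1 Dynamics

The state $x_t$, $t\ge0$, is a Markov chain on a standard Borel space $E$, with initial law $\eta_0$ and transition kernel $M$. Two assumptions are made.

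**(D1)** There is a measurable partition $E=E_*\cup E_1\cup\dots\cup E_K$, with $E_1,\dots,E_K$ non-empty, and a permutation $\mathsf c$ of $\{1,\dots,K\}$ such that $M(x,E_{\mathsf c(k)})=1$ for $x\in E_k$. The probability that $x_t\in E_*$ decays exponentially in $t$.

**(D2)** For some $m\ge1$ and $\epsilon>0$, we have $M^m(x,\cdot)\ge\epsilon M^m(x',\cdot)$ whenever $x$ and $x'$ lie in the same $E_k$.

Every finite chain satisfies both. One takes $E_*$ to be the transient states and the $E_k$ to be the cyclic subclasses of the recurrent classes.

### 2.2 Measurement

Given the states, the observations $z_t$ are independent with densities $g(x_t,\cdot)$. We assume:

**(O)** For some $a\ge2$, we have $0<g(x,z)\le a\,g(x',z)$ for all $x,x',z$.

A *record* is a sequence $z=(z_0,z_1,\dots)$. "Almost every record" refers to the law of $z$ under the model. For a fixed record put $g_t=g(\cdot,z_t)$.

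### 2.3 Propagation

Let $\eta_t$ be the law of $x_t$ given $z_{<t}=(z_0,\dots,z_{t-1})$. The algorithm draws $\mathbf s_0^{(1)},\dots,\mathbf s_0^{(N)}$ independently from $\mu_0=\eta_0$. Given everything up to time $t$, it draws the next $N$ samples independently from

$$\mu_{t+1}=\frac{\sum_n g_t(\mathbf s_t^{(n)})\,M(\mathbf s_t^{(n)},\cdot)}{\sum_n g_t(\mathbf s_t^{(n)})}.$$

Let $\eta_t^N$ be the empirical distribution of the samples at time $t$. The law of any one sample is $\tilde p_t=\mathbb E\,\eta_t^N$. Expectations involving samples are always taken with the record fixed.

## 3 Persistent hypotheses

Put $E_t^k=E_{\mathsf c^t(k)}$. *Hypothesis $k$* is the event that $x_t\in E_t^k$ for all large $t$. Almost surely exactly one hypothesis holds; call it $\kappa$. Hypothesis $k$ is *reachable* if $\mathbb P(\kappa=k)>0$. Its final posterior probability is

$$w_k=\mathbb P(\kappa=k\mid z).$$

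Let $D$ be the order of $\mathsf c$. By (D2), $M^D$ has a unique invariant law $\nu_k$ on $E_k$, and $\nu_kM=\nu_{\mathsf c(k)}$. Let $\mathbb P^k$ denote the model started from $\nu_k$, and $\eta_t^k$ its predictive distribution. Two hypotheses are *equivalent* if the record has the same law under both. For almost every record, $w_k>0$ exactly when $k$ is reachable and equivalent to $\kappa$ (lemma 5).

For $x\in E_t^k$ define

$$h_t^k(x)=\lim_{n\to\infty}\frac{p(z_t,\dots,z_n\mid x_t=x)}{p^k(z_t,\dots,z_n\mid z_{<t})},$$

where $p^k$ denotes density under $\mathbb P^k$. The *variance constant* of hypothesis $k$ is

$$\sigma_k^2=\lim_{n\to\infty}\frac1n\sum_{t<n}v_t^k,\qquad v_t^k=\eta_t^k\big((h_t^k)^2\big). \tag{1}$$

This limit exists $\mathbb P^k$-almost surely, is non-random and is at least 1 (lemma 4). It measures how much the present state reveals about future observations, beyond what past observations reveal. Define the tilted probabilities

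$$w_k^*=\frac{w_k/\sigma_k^2}{\sum_l w_l/\sigma_l^2}. \tag{2}$$

The passage from $w$ to $w^*$ is described by a diffusion. The neutral Wright–Fisher diffusion on the probability simplex has generator

$$\mathcal A=\tfrac12\sum_{k,l}q_k(\delta_{kl}-q_l)\,\partial_k\partial_l .$$

Its martingale problem is well posed (Ethier and Kurtz, 1986, chapter 8). Its coordinates are martingales, and it converges almost surely to a vertex. Let $V$ be this diffusion started at $w^*$ and run at speed $\sum_k\sigma_k^2V_k$. Put

$$W_k(\tau)=\frac{\sigma_k^2V_k(\tau)}{\sum_l\sigma_l^2V_l(\tau)},\qquad u_k(\tau)=\mathbb E\,W_k(\tau). \tag{3}$$

Then $u$ is continuous, $u(0)=w$, and $u(\tau)\to w^*$ as $\tau\to\infty$.

## 4 The law of a sample at all times

**Theorem 1 (Propagation at all times)** *Assume (D1), (D2) and (O). For almost every record,*

$$\lim_{N\to\infty}\ \sup_{t\ge0}\ \Big\|\tilde p_t-\eta_t-\sum_k\big(u_k(t/N)-w_k\big)\eta_t^k\Big\|=0. \tag{4}$$

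*If the laws $M(x,\cdot)$ have uniformly bounded densities, then (4) also holds in the supremum norm of densities, over $t\ge1$.*

The second statement has the uniformity in the state variable that appears in the original theorem. A bound on the process density takes the place of the integral condition (17) of Isard and Blake.

**Cor. 2** *Assume (D1), (D2) and (O). For almost every record the following hold as $N\to\infty$.*

1. *If $t_N/N\to0$, then $\sup_{t\le t_N}\|\tilde p_t-\eta_t\|\to0$.*
2. *If $t_N/N\to\infty$, then $\sup_{t\ge t_N}\|\tilde p_t-\sum_kw_k^*\eta_t^k\|\to0$.*
3. *We have $\sup_t\|\tilde p_t-\eta_t\|\to0$ if and only if $\sigma_k$ takes a single value on $\{k:w_k>0\}$. Otherwise, for every $\tau>0$,*
$$\liminf_N\ \inf_{t\ge\tau N}\|\tilde p_t-\eta_t\|>0 .$$
4. *We have $\sup_t\sup_{|f|\le1}\mathbb E|\eta_t^Nf-\eta_tf|\to0$ if and only if $w_k=1$ for some $k$.*

The weak propagation theorem is therefore uniform in time, for almost every record, precisely when *equivalent reachable hypotheses have equal variance constants*. On records where the constants differ, $N/t\to\infty$ is necessary and sufficient for convergence at time $t$. The sample set converges uniformly under the stronger condition that no two distinct reachable hypotheses are equivalent.

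## 5 Two examples

### 5.1 Irreducible finite chains

The constant $\sigma_k$ is unchanged along a cycle of $\mathsf c$ (lemma 4). Under (O), the law of a sample therefore converges uniformly in time for every irreducible finite chain, whatever its period. This includes chains whose phase cannot be learned from the observations. If two indistinguishable phases are both reachable, the sample set does not converge uniformly, yet each sample keeps the correct law.

### 5.2 Two explanations of the same noise

Take two hypotheses with prior probability $1/2$ each. Under the first there is a single state, which emits a uniform symbol from $\{1,\dots,d\}$. Under the second, the state is a uniform symbol drawn afresh at each step. It is reported as it is with probability $1-\alpha$, and otherwise replaced by a uniform symbol, where $0<\alpha<1$.

Both hypotheses produce independent uniform observations, so each has posterior probability $1/2$ for ever. For the second, $h_t^2(x)=d\,g(x,z_t)$. Hence

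$$\sigma_1^2=1,\qquad \sigma_2^2=1+(d-1)(1-\alpha)^2 .$$

For $t\gg N$, a sample belongs to the second hypothesis with limiting probability $1/(1+\sigma_2^2)$. With $d=2$ and $\alpha=1/2$, a model with three states, this is $4/9$. As $d$ grows it tends to zero. The algorithm favours the explanation whose weights fluctuate less, and no fixed sample size removes the preference.

## 6 Splitting the sample set

The bias builds up through competition between hypotheses, long after the observations have ceased to discriminate between them. The algorithm of figure 1 ends that competition early. Maintaining separate populations for separate modes is an established idea (Vermaak et al., 2003). Here each population is grown from a single sample, so the modes need not be identified.

> Put $T=\lceil N^{1/4}\rceil$ and $J=\lfloor\sqrt N\rfloor$.
>
> 1. **Run** the ordinary algorithm with $N$ samples up to time $2T$, and report its sample set at those times.
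> 2. **Seed:** at time $T$, choose $J$ of its samples independently and uniformly. From each, start a separate run with $J$ samples, all initially equal to the chosen one.
> 3. **Pool:** for $t>2T$, report the union of the $J$ separate sample sets, giving every sample the same mass.

Figure 1: **The split algorithm.** *At most $2N$ samples are held at any time.*

**Theorem 3 (Split propagation)** *Assume (D1), (D2) and (O), and let $\hat\eta_t^N$ be the distribution reported by the split algorithm. For almost every record,*

$$\lim_{N\to\infty}\ \sup_{t\ge0}\ \sup_{|f|\le1}\ \mathbb E\,|\hat\eta_t^Nf-\eta_tf|=0 .$$

*In particular, the law of each reported sample converges to $\eta_t$ uniformly in $t$.*

## 7 Conclusions

With finitely many uniformly mixing classes, bounded likelihood ratios and observations drawn from the model, the limiting law of a CONDENSATION sample is now known at all times. Forgetting is not necessary for uniform convergence of that law. What is necessary and sufficient is equality of the variance constants among the undecided hypotheses.

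Three questions remain. First, no rate of convergence has been proved in theorems 1 and 3. Secondly, although the clutter likelihood of Isard and Blake satisfies (O), their Gaussian dynamics on an unbounded space do not satisfy (D2). Extending the results to such dynamics would require handling unbounded $h_t^k$. Thirdly, a continuum of hypotheses is not covered, and neither are records from outside the model, such as a one-person tracker viewing several people.

## A The exact filter

Multiplying $g_t$ by a constant changes neither the filter nor the algorithm, so for a fixed record we arrange that $a^{-1}\le g_t\le1$. Define

$$Q_{r,t}f(x)=\mathbb E\big[g_r(x_r)\cdots g_{t-1}(x_{t-1})f(x_t)\mid x_r=x\big],\qquad \Phi_{r,t}(\nu)=\frac{\nu Q_{r,t}}{\nu Q_{r,t}1},$$

and put $\lambda_t^k=\eta_t^kg_t$. The letters $C$ and $c$ denote positive constants independent of $N$ and of time.

We use the following consequence of Hoeffding's inequality for Markov chains (Glynn and Ormoneit, 2002). Suppose some power of a transition kernel dominates a fixed non-zero measure, from every starting point. Then the average of a bounded function along the chain deviates from its stationary mean by a given amount with probability exponentially small in the number of terms, uniformly in the starting point. By (D2), this applies within each hypothesis to windows of states and observations of fixed length, shifted by multiples of $D$.

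### A.1 Forgetting within a hypothesis

Parts (i)–(iii) of the first lemma are standard (Del Moral, 2004).

**Lemma 4** *There are $C_0\ge1$ and $\rho<1$ such that, for every record, every $k$ and all $r\le t$:*

*(i) $Q_{r,t}1(x)\le C_0\,Q_{r,t}1(x')$ for $x,x'\in E_r^k$.*

*(ii) $\|\Phi_{r,t}(\nu)-\Phi_{r,t}(\nu')\|\le C_0\rho^{t-r}$ for laws $\nu,\nu'$ on $E_r^k$.*

*(iii) On $E_r^k$, the function $Q_{r,t}1/\eta_r^kQ_{r,t}1$ is within $C_0\rho^{t-r}$ of its limit $h_r^k$, and*

$$C_0^{-1}\le h_r^k\le C_0,\qquad \eta_r^kh_r^k=1,\qquad Q_{r,r+1}h_{r+1}^k=\lambda_r^kh_r^k .$$

*Moreover, the limit (1) exists $\mathbb P^k$-almost surely, is non-random, and satisfies $\sigma_{\mathsf c(k)}=\sigma_k\ge1$.*

**Proof:** Put $b=\epsilon a^{-m}$. For $x,x'\in E_r^k$ we have $Q_{r,r+m}(x,\cdot)\ge b\,Q_{r,r+m}(x',\cdot)$. This gives (i) for $t-r\ge m$, and the bounds on $g$ give it otherwise.

For $t-r\ge m$, the Markov kernel

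$$f\mapsto \frac{Q_{r,r+m}(f\,Q_{r+m,t}1)}{Q_{r,t}1}$$

has rows which dominate $b^2$ times one another. The kernel $Q_{r,t}/Q_{r,t}1$ is a product of $\lfloor(t-r)/m\rfloor$ such kernels and one further Markov kernel. Since $\Phi_{r,t}(\nu)$ is a mixture of its rows, (ii) follows.

Increasing $t$ by one multiplies the function in (iii) by $\Phi_{r,t}(\delta_x)g_t/\eta_t^kg_t$. By (ii) this factor is $1+O(\rho^{t-r})$, which gives convergence at the stated rate. The three properties hold before the limit is taken, and so pass to it.

By (i)–(iii), $v_t^k$ changes by $O(\rho^L)$ if the filter is restarted from $\nu_{\mathsf c^{t-L}(k)}$ at time $t-L$ and observations from time $t+L$ onwards are ignored. The altered quantity is a fixed bounded function of $\mathsf c^t(k)$ and $z_{t-L},\dots,z_{t+L-1}$. Its time average converges $\mathbb P^k$-almost surely to a constant. That constant is the same for $k$ and $\mathsf c(k)$, because $\mathbb P^{\mathsf c(k)}$ is the time-shift of $\mathbb P^k$. Now let $L\to\infty$. Finally $v_t^k\ge1$ by Jensen's inequality. ∎

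### A.2 Typical records

Let $\mathcal K$ be the set of hypotheses equivalent to $\kappa$, and put

$$G_t=\bigcup_{k\in\mathcal K}E_t^k,\qquad B_t=E\setminus G_t .$$

A path which enters $G_t$ remains in these sets at all later times.

**Lemma 5** *The set $\mathcal K$ is almost surely determined by the record. Almost every record has the following properties.*

*(a) For each $t$, the numbers $\lambda_t^k$, $k\in\mathcal K$, have a common value $\lambda_t$.*

*(b) The limit (1) holds for every $k\in\mathcal K$.*

*(c) $\eta_t(B_t)$ decays exponentially.*

*(d) The probabilities $\beta_{L,t}=\mathbb P(x_L\in B_L\mid z_{<t})$, in which $B_L$ is held fixed, satisfy $\lim_L\lim_t\beta_{L,t}=0$.*

*(e) $\|\eta_t-\sum_kw_k\eta_t^k\|\to0$.*

*(f) $w_k>0$ if and only if $k\in\mathcal K$ and $k$ is reachable.*

**Proof:** (a) Before the rescaling of $g$, the product $\lambda_0^k\cdots\lambda_t^k$ is the density of $(z_0,\dots,z_t)$ under $\mathbb P^k$. These densities are positive, and agree almost everywhere for equivalent hypotheses.

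(b) On the event $x_L\in E_L^k$, (D2) bounds the law of $x_{L+m}$ by $\epsilon^{-1}$ times its law under $\mathbb P^k$. Applying (O) to the first $L+m$ observations gives, for any measurable set $A$ of records,

$$\mathbb P(z\in A,\ x_L\in E_L^k)\le\epsilon^{-1}a^{2(L+m)}\,\mathbb P^k(z\in A).$$

So any property of the record which holds $\mathbb P^k$-almost surely also holds almost surely on $\{\kappa=k\}$. This applies to (1) for each hypothesis equivalent to $k$.

(c) For each pair of inequivalent hypotheses, choose a bounded function of finitely many initial observations whose means under the two differ. Average each function over its translates by multiples of $D$ which lie in $[t/2,t)$. Given $x_{\lceil t/2\rceil}\in E^k_{\lceil t/2\rceil}$, these averages are close to their $\mathbb P^k$-means, except with exponentially small probability.

Together with (D1), this yields an equivalence class $\hat{\mathcal K}_t$, computed from $z_{<t}$, such that the event

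$$A_t=\Big\{x_t\notin\bigcup_{k\in\hat{\mathcal K}_t}E_t^k\Big\}$$

has probability at most $Ce^{-ct}$. By the Borel–Cantelli lemma, $\hat{\mathcal K}_t=\mathcal K$ eventually, so $\mathcal K$ is determined by the record. By Markov's inequality and the same lemma, $\mathbb P(A_t\mid z_{<t})\le e^{-ct/2}$ eventually. This is (c).

(d) Since $\mathcal K$ is determined by the record, $w_k=0$ for $k\notin\mathcal K$. Martingale convergence therefore gives $\beta_{L,t}\to\mathbb P(x_L\in E_*\mid z)$. The limit decreases to zero almost surely as $L\to\infty$.

(e) Decompose $\eta_t$ according to the set containing $x_L$. By lemma 4(ii) and martingale convergence,

$$\limsup_t\Big\|\eta_t-\sum_kw_k\eta_t^k\Big\|\le2\,\mathbb P(x_L\in E_*\mid z).$$

Let $L\to\infty$.

(f) By (a) and lemma 4(i),

$$C_0^{-1}\le\frac{Q_{r,t}1}{\lambda_r\cdots\lambda_{t-1}}\le C_0\qquad\text{on }G_r. \tag{5}$$

Hence, for $k\in\mathcal K$,

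$$\mathbb P(x_L\in E_L^k\mid z_{<t})\ge C_0^{-2}\,\eta_L(E_L^k)\,(1-\beta_{L,t}).$$

If $k$ is reachable then $\eta_L(E_L^k)>0$ for large $L$, because $g>0$. Letting $t\to\infty$ and using (d) gives $w_k>0$. In the remaining cases $w_k=0$ almost surely. ∎

From now on the record is fixed and has properties (a)–(f).

## B Sample sets over short times

Let $\mathcal F_t$ denote the history of the algorithm up to time $t$. Put

$$R_t=\prod_{r<t}\frac{\eta_r^Ng_r}{\eta_rg_r},\qquad \Gamma_t=R_t\,\eta_t^N .$$

The next lemma is the usual martingale expansion (Del Moral, 2004). It holds for any initial law.

**Lemma 6** *We have $\mathbb E\,\Gamma_t=\eta_t$. For $|f|\le1$,*

$$\mathbb E|\Gamma_tf-\eta_tf|\le\frac{(t+1)a^t}{\sqrt N},\qquad \mathbb E|\eta_t^Nf-\eta_tf|\le\frac{2(t+1)a^t}{\sqrt N}.$$

**Proof:** Put $\varphi_r=Q_{r,t}f/\eta_rQ_{r,t}1$. Then $R_r\,\mu_r\varphi_r=\Gamma_{r-1}\varphi_{r-1}$ for $r\ge1$, so

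$$\Gamma_tf-\eta_tf=\sum_{r=0}^tR_r\,(\eta_r^N-\mu_r)\varphi_r. \tag{6}$$

Both $R_r$ and $\mu_r$ are determined by $\mathcal F_{r-1}$, so each term has conditional mean zero. This proves $\mathbb E\,\Gamma_t=\eta_t$, and in particular $\mathbb E R_r=1$. The $r$th term consequently has mean absolute value at most $\sup|\varphi_r|/\sqrt N\le a^t/\sqrt N$. For the last claim use

$$|\eta_t^Nf-\Gamma_tf|\le|1-R_t|=|\Gamma_t1-\eta_t1|. \tag{7}$$

∎

Put $n_N=\lfloor\log N/(4\log a)\rfloor$.

**Lemma 7 (Shape within a hypothesis)** *There are numbers $\varepsilon_N\to0$ with the following property. Suppose no sample at time $r$ lies in $E_*$. Then for all $t>r+n_N$, all $k$ and all $|f|\le1$,*

$$\mathbb E\Big[\,\big|\eta_t^N\big(1_{E_t^k}(f-\eta_t^kf)\big)\big|\ \Big|\ \mathcal F_r\Big]\le\varepsilon_N .$$

**Proof:** Write $n=n_N$ and $\psi=1_{E_t^k}(f-\eta_t^kf)$. Given $\mathcal F_{t-n-1}$, the later samples form a run with initial law $\mu_{t-n}$, and this law gives no mass to $E_*$. Lemma 4(ii) gives $|\Phi_{t-n,t}(\mu_{t-n})\psi|\le C_0\rho^n$. Lemma 6 bounds the mean distance between this number and $\eta_t^N\psi$ by $4(n+1)a^n/\sqrt N$. Both bounds tend to zero. ∎

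Recall that $T=\lceil N^{1/4}\rceil$.

**Lemma 8 (Early times)** *As $N\to\infty$,*

$$\sup_{t\le2T}\ \sup_{|f|\le1}\ \mathbb E|\eta_t^Nf-\eta_tf|\to0 .$$

*With probability tending to one, all samples at time $T$ lie in $G_T$.*

**Proof:** Fix $L$ so large that $\eta_r(G_r)\ge1/2$ for all $r\ge L$. By (5), $|\varphi_r|\le2C_0^2$ on $G_r$ for $L\le r\le t$.

Mark each sample whose ancestor at time $L$ lies in $G_L$. Marked samples at time $r$ lie in $G_r$. Given $\mathcal F_{r-1}$, the pairs formed by a sample and its mark are still independent and identically distributed.

Let $\Gamma'_t$ be the part of $\Gamma_t$ carried by marked samples. The expansion (6), begun at time $L$, writes $\Gamma_t'f-\Gamma_L(1_{G_L}\varphi_L)$ as a sum of $t-L$ terms. Each has mean absolute value at most $2C_0^2/\sqrt N$. Lemma 6 at time $L$ then gives

$$\mathbb E\big|\Gamma_t'f-\eta_L(1_{G_L}\varphi_L)\big|\le\frac{2C_0^2\big(t+(L+1)a^L\big)}{\sqrt N}.$$

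The unmarked part of $\Gamma_t$ has mean total mass $\beta_{L,t}$. Also $|\eta_tf-\eta_L(1_{G_L}\varphi_L)|\le\beta_{L,t}$.

For any fixed $L'\ge L$, use these bounds for $t>L'$ and lemma 6 for $t\le L'$. Since $T/\sqrt N\to0$,

$$\limsup_N\ \sup_{t\le2T}\ \sup_{|f|\le1}\mathbb E|\Gamma_tf-\eta_tf|\le2\sup_{t>L'}\beta_{L,t}.$$

Let $L'\to\infty$ and then $L\to\infty$. By lemma 5(d) the left side is zero, and (7) gives the first claim.

If some sample lies in $B_T$, then either $R_T<1/2$ or $\Gamma_T(B_T)\ge1/(2N)$. The first event has probability tending to zero, because $\mathbb E|R_T-1|\to0$. The second has probability at most $2N\eta_T(B_T)$, which tends to zero by lemma 5(c). ∎

## C Asymptotic law of the samples

In this appendix we condition on the event that all samples at time $T$ lie in $G_T$. This changes expectations of bounded quantities by a uniformly vanishing amount. It does not affect the transitions after time $T$.

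### C.1 Shares of the hypotheses

For $k\in\mathcal K$, let $H_t^k$ equal $h_t^k$ on $E_t^k$ and zero elsewhere. Put $H_t=\sum_{k\in\mathcal K}H_t^k$, so that $C_0^{-1}\le H_t\le C_0$ on $G_t$. For $t\ge T$ define the *shares*

$$P_t^k=\frac{\eta_t^NH_t^k}{\eta_t^NH_t},$$

with $P_t^k=0$ for $k\notin\mathcal K$. This is the analogue of weighting individuals by reproductive value in population genetics. Lemmas 4(iii) and 5(a) give the exact identity

$$\frac{\mu_tH_t^k}{\mu_tH_t}=P_{t-1}^k\qquad(t>T). \tag{8}$$

Write $\approx$ between quantities whose difference tends to zero in mean, uniformly in $t\ge2T$ and $|f|\le1$. Since $\eta_t^kh_t^k=1$, lemma 7 gives $\eta_t^NH_t^k\approx\eta_t^N(E_t^k)$. Hence $P_t^k\approx\eta_t^N(E_t^k)$, and a second use of lemma 7 gives

$$\eta_t^Nf\approx\sum_kP_t^k\,\eta_t^kf. \tag{9}$$

The bound in lemma 7 passes from $\eta_t^N$ to $\mu_t=\mathbb E[\eta_t^N\mid\mathcal F_{t-1}]$ by Jensen's inequality. Therefore

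$$\mu_tH_t^k\approx\mu_t(E_t^k),\qquad \mu_tH_t\approx1,\qquad \mu_t\big((H_t^k)^2\big)\approx\mu_t(E_t^k)\,v_t^k .$$

Combining these with (8),

$$\frac{\mu_t\big((H_t^k)^2\big)}{(\mu_tH_t)^2}\approx v_t^k\,P_{t-1}^k. \tag{10}$$

Finally, lemmas 8 and 5(e) show that $P_{2T}\to w$ in probability.

### C.2 Times of order $N$

For a smooth function $F$ on the simplex, put $\tilde F(y)=F(y/\sum_ly_l)$ and

$$\mathcal LF(p)=\tfrac12\sum_k\sigma_k^2\,p_k\,\partial_k^2\tilde F(p).$$

**Lemma 9** *The process $\tau\mapsto P_{2T+\lfloor\tau N\rfloor}$ converges in law to the process $W$ of (3), which has generator $\mathcal L$.*

**Proof:** Given $\mathcal F_{t-1}$, the vector $y=(\eta_t^NH_t^k)_k$ is an average of $N$ independent, identically distributed bounded vectors. By (8) its mean is $\bar y=(\mu_tH_t)P_{t-1}$. The $H_t^k$ have disjoint supports, so its covariance matrix is

$$\frac1N\Big(\delta_{kl}\,\mu_t\big((H_t^k)^2\big)-\bar y_k\bar y_l\Big).$$

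Both $y$ and $\bar y$ lie in the convex set $\{y\ge0:\ C_0^{-1}\le\sum_ly_l\le C_0\}$, on which $\tilde F$ has bounded derivatives. Since $\tilde F$ is homogeneous of degree zero,

$$\sum_{k,l}\bar y_k\bar y_l\,\partial_k\partial_l\tilde F(\bar y)=0,\qquad \partial_k^2\tilde F(\bar y)=\frac{\partial_k^2\tilde F(P_{t-1})}{(\mu_tH_t)^2}.$$

Taylor's formula now gives

$$\mathbb E\big[F(P_t)-F(P_{t-1})\mid\mathcal F_{t-1}\big]=\frac1{2N}\sum_k\frac{\mu_t\big((H_t^k)^2\big)}{(\mu_tH_t)^2}\,\partial_k^2\tilde F(P_{t-1})+O(N^{-3/2}). \tag{11}$$

The increments of $P$ thus have conditional mean $O(1/N)$. Their conditional second and fourth moments are $O(1/N)$ and $O(1/N^2)$, because $P_t$ is a Lipschitz function of $y$. Aldous's criterion gives tightness, and the fourth-moment bound makes every limit continuous.

Sum (11) over $2T<t\le2T+\tau N$. By (10), the coefficients can be replaced by $v_t^kP_{t-1}^k$, with a total error tending to zero in mean.

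Next we replace $v_t^k$ by $\sigma_k^2$. Divide the sum into blocks of length $\lfloor\delta N\rfloor$, and freeze $P_{t-1}^k\,\partial_k^2\tilde F(P_{t-1})$ at the start of each block. By the increment bounds, this costs $O(\tau\sqrt\delta)$ in mean. By lemma 5(b), the sum of $v_t^k-\sigma_k^2$ over each block is $o(N)$. Letting $N\to\infty$ and then $\delta\to0$ shows that every limit solves the martingale problem for $\mathcal L$, started at $w$.

It remains to identify the solution. Put

$$S(p)=\sum_l\frac{p_l}{\sigma_l^2},\qquad q_k=\frac{p_k}{\sigma_k^2S(p)},$$

so that $1/S(p)=\sum_k\sigma_k^2q_k$. If $F(p)=F_1(q)$, homogeneity gives $\partial_k^2\tilde F(p)=\sigma_k^{-4}S(p)^{-2}\,\partial_k^2\tilde F_1(q)$. Direct differentiation gives $\frac12\sum_kq_k\,\partial_k^2\tilde F_1(q)=\mathcal AF_1(q)$. Hence

$$\mathcal LF(p)=\Big(\sum_k\sigma_k^2q_k\Big)\,\mathcal AF_1(q).$$

The speed factor is continuous and bounded above and away from zero. Removing it by a time change turns any solution, in the coordinates $q$, into the Wright–Fisher diffusion started at $w^*$. The time change can be recovered from that diffusion. So the solution is unique in law, and is given by (3). ∎

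### C.3 All later times

Lemma 9 says nothing about times beyond order $N$. The following inequality, exact for every $N$, controls them.

**Lemma 10** *For $T\le r\le t$ and $k\in\mathcal K$,*

$$\mathbb E[\,1-P_t^k\mid\mathcal F_r\,]\le C_0^2\,(1-P_r^k).$$

**Proof:** Put $\theta=C_0^{-2}$ and

$$\omega'=H_t-H_t^k,\qquad \omega''=\theta H_t^k,\qquad \omega=\omega'+\omega''.$$

Then $\omega\ge C_0^{-1}$ wherever $\omega'>0$, and $\omega\le C_0^{-1}$ wherever $\omega''>0$. Define

$$U_t=\frac{\eta_t^N\omega'}{\eta_t^N\omega}=\frac{1-P_t^k}{1-P_t^k+\theta P_t^k}.$$

Take expectations given $\mathcal F_{t-1}$, and put

$$I=\mathbb E\Big[\frac{N}{C_0^{-1}+\sum_{n\ge2}\omega(\mathbf s_t^{(n)})}\Big].$$

The samples are conditionally independent with common law $\mu_t$, so

$$\mathbb E\,U_t=\mathbb E\Big[\frac{N\,\omega'(\mathbf s_t^{(1)})}{\omega(\mathbf s_t^{(1)})+\sum_{n\ge2}\omega(\mathbf s_t^{(n)})}\Big]\le I\,\mu_t\omega' .$$

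In the same way, $1-\mathbb E\,U_t\ge I\,\mu_t\omega''$. These two inequalities and (8) give

$$\mathbb E\,U_t\le\frac{\mu_t\omega'}{\mu_t\omega}=U_{t-1}.$$

Thus $U$ is a supermartingale. The result follows from $1-P_t^k\le U_t\le(1-P_t^k)/\theta$. ∎

### C.4 Proofs of the main statements

**Proof of theorem 1.** We first show that

$$\sup_{t\ge2T}\big|\mathbb E\,P_t-u(t/N)\big|\to0. \tag{12}$$

For fixed $\tau$, lemma 9 gives this over $2T\le t\le\lceil\tau N\rceil$, since the limit is continuous and $T/N\to0$. For later $t$, apply lemma 10 at time $r=\lceil\tau N\rceil$ to the hypothesis with the largest share. This gives

$$\limsup_N\ \sup_{t\ge r}\ \mathbb E\,|P_t-P_r|\le C\,\mathbb E\big[1-\max_kW_k(\tau)\big].$$

The right side tends to zero as $\tau\to\infty$, because $W$ converges to a vertex. Since $u(\tau)$ also converges, (12) follows.

For $t\ge2T$, take expectations in (9), and use (12) and lemma 5(e). This gives (4) on that range. For $t\le2T$, lemma 8 gives $\|\tilde p_t-\eta_t\|\to0$ uniformly, while $u(t/N)\to w$ uniformly. This proves (4).

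For the statement about densities, let $\pi_t$, $\pi_t^k$ and $\pi_t^N$ be obtained from $\eta_t$, $\eta_t^k$ and $\eta_t^N$ by weighting with $g_t$ and normalising. The signed measure in (4) at time $t+1$ equals $\Delta_tM$, where

$$\Delta_t=\mathbb E\,\pi_t^N-\pi_t-\sum_k\big(u_k((t+1)/N)-w_k\big)\pi_t^k .$$

Weighting magnifies mean errors over test functions $|f|\le1$ by at most $2a$. By lemma 5(a), it sends $\sum_kp_k\eta_t^k$ to $\sum_kp_k\pi_t^k$ for any probability vector $p$ carried by $\mathcal K$. So lemma 8, (9), (12) and lemma 5(e) give $\sup_t\|\Delta_t\|\to0$, as before. The density of $\Delta_tM$ is at most $\|\Delta_t\|$ times the bound on the process density. ∎

**Proof of corollary 2.** The $\eta_t^k$ have disjoint supports, so (4) gives

$$\sup_t\Big|\,\|\tilde p_t-\eta_t\|-\sum_k|u_k(t/N)-w_k|\,\Big|\to0. \tag{13}$$

Part 1 follows from $u(0)=w$. Part 2 follows from (4), lemma 5(e) and $u(\tau)\to w^*$.

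For part 3, apply $\mathcal L$ to $F(p)=p_k$ to obtain

$$u_k'(\tau)=\mathbb E\Big[W_k(\tau)\Big(\sum_l\sigma_l^2W_l(\tau)-\sigma_k^2\Big)\Big].$$

Coordinates of $W$ which start at zero remain there. If $\sigma$ is constant on the support of $w$, then $u\equiv w$, and (13) gives uniform convergence. Otherwise choose $k$ in that support with the smallest $\sigma_k$. Then $u_k'\ge0$ everywhere and $u_k'(0)>0$. So $u_k(\tau')-w_k\ge u_k(\tau)-w_k>0$ whenever $\tau'\ge\tau>0$, and (13) gives the lower bound.

For part 4, suppose first that $w_k=1$. Then $P_{2T}^k\to1$ in probability, and lemma 10 gives $\sup_{t\ge2T}\mathbb E(1-P_t^k)\to0$. Uniform convergence follows from (9) and lemmas 5(e) and 8.

Suppose instead that $0<w_k<1$ for some $k$. Take $t=\lceil\tau N\rceil$ and $f=1_{E_t^k}$. By (9) and lemma 9, the mean error tends to $\mathbb E|W_k(\tau)-w_k|$. This is positive for large $\tau$, because $W_k(\tau)$ converges to 0 or 1. ∎

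**Proof of theorem 3.** Times $t\le2T$ are covered by lemma 8. That lemma also shows that all the seeds lie in $G_T$ with probability tending to one.

Let $\hat w_k$ be the fraction of seeds in $E_T^k$. Given the ordinary run, it has mean $\eta_T^N(E_T^k)$ and variance at most $1/J$. Lemmas 8 and 5(e) therefore give $\mathbb E|\hat w_k-w_k|\to0$.

A run seeded in $E_T^k$ lies in $E_t^k$ at every later time $t$. For large $N$ we have $n_J\le T$, so lemma 7 applies to that run, with sample size $J$, for all $t>2T$. Its average of $f$ is then within $\varepsilon_J$ of $\eta_t^kf$ in mean. Pooling the runs gives, uniformly in $t>2T$ and $|f|\le1$,

$$\mathbb E|\hat\eta_t^Nf-\eta_tf|\le\varepsilon_J+\sum_k\mathbb E|\hat w_k-w_k|+\Big\|\eta_t-\sum_kw_k\eta_t^k\Big\|+o(1).$$

Every term on the right tends to zero uniformly on this range. By symmetry, each reported sample has law $\mathbb E\,\hat\eta_t^N$, which gives the last assertion. ∎
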